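# Sequential Matching and Exponentially Tighter Bounds on the Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a decomposition of a graphical model into trees, the matching bound of Ermon, Gomes, Sabharwal and Selman is at least as tight as the convexity bound on the partition function. We introduce *sequential matching*, in which the subproblems observe common noise, one variable at a time, and must agree on their responses. On every pairwise model with bounded degree, domains and potentials, it removes a constant fraction of the error of the fully optimized tree-reweighted bound, and the improvement can be certified in deterministic polynomial time. If such a model has $N$ variables and at least $(1+\delta)N$ interactions bounded away from zero, the new bound is smaller by a factor $e^{\Omega(N)}$ than the matching bound of *every* tree decomposition. These results hold at any fixed temperature and for interactions of any sign. We prove a similar error reduction for weighted mini-bucket bounds, and conclude with explicit gains on Ising models.

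## 1 Introduction

The partition function $Z$ of a graphical model is hard to compute, but it can be bounded by splitting the model into tractable pieces. Convexity of $\log Z$ gives the tree-reweighted (TRW) bound [2]. Ermon et al. [1] showed that the densities of states of the pieces give a bound that is at least as tight, by matching configurations in order of energy. Their theorem compares the two bounds for a fixed decomposition and does not quantify the gain.

Other refinements apply Hölder's inequality one variable at a time, as in weighted mini-bucket elimination [3] and generalized dual decomposition [4]. Cosson and Shah [5] bound the approximation ratio of TRW. Semidefinite relaxations such as [6] form a different family, with which we make no comparison.

In this paper we match the pieces through their responses to noise. The starting point is an identity of Hazan and Jaakkola [7], which expresses $\log Z$ as the value of a sequential decision problem with Gumbel perturbations. Liu and Yin [8] recently relaxed the decisions to fractional ones, and obtained an exact concave program for Boolean log-supermodular models. We give each piece its own decision rule. This yields an upper bound for arbitrary models, which reduces to their program in the supermodular case.

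Our main result is Theorem 2. On bounded pairwise models, the new bound has at most $1-c$ times the error of the best TRW bound, with $c>0$ independent of $N$. Up to $o(N)$, the same holds against the best matching bound. The gain is therefore exponential on grids and other sparse graphs with linearly many independent cycles of non-negligible interactions. The worst-case constant $c$ is small, but the actual gain can be large. On large toroidal Ising grids with couplings of critical magnitude and arbitrary signs, we show that at least 57% of the error of every matching bound is removed.

## 2 Problem definition and setup

We consider variables $x_t\in\mathcal X_t$, $t=1,\dots,N$, with $2\le|\mathcal X_t|\le d$. Let $\mathcal X=\prod_t\mathcal X_t$, let $E:\mathcal X\to\mathbb R$ be the energy, and let $Z=\sum_xe^{E(x)}$. The *error* of an upper bound $U$ is $U-\log Z$. Running times count operations on real numbers, and TV denotes total variation distance.

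A *decomposition* is a sum $E=f_1+\dots+f_n$, where the piece $f_i$ has scope $V_i$. If $f_i^\downarrow(k)$ is the $k$-th largest value of $f_i$ on $\mathcal X$, the maximum matching bound is

$$M=\sum_{k=1}^{|\mathcal X|}\exp\sum_if_i^\downarrow(k).$$

Theorems 4 and 5 of [1] state that, for positive weights $\gamma_i$ summing to one,

$$\log Z\le\log M\le\sum_i\gamma_i\log\sum_xe^{f_i(x)/\gamma_i}.\tag{1}$$

More generally, take weights $w_t^i\ge0$ with $\sum_iw_t^i=1$ for each $t$. The associated *Hölder bound* is $B=\sum_iF_0^i$, where

$$F_N^i=f_i,\qquad F_{t-1}^i(x_{<t})=w_t^i\log\sum_a\exp\big(F_t^i(x_{<t},a)/w_t^i\big),\tag{2}$$

and a zero weight means a maximum. The choice $w_t^i=\gamma_i$ gives the right side of (1). Weights supported on the scopes give the bound of [4]. Weighted mini-bucket [3] is the case where the pieces are the mini-bucket functions minus their outgoing messages.

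A *pairwise model* on a graph $G=(V,\mathcal E)$ has $E=\sum_t\theta_t+\sum_e\theta_e$. We call it *bounded* if $G$ has maximum degree at most $\Delta$ and all tables take values in $[0,L]$, with $d,\Delta,L$ positive constants. In a *tree decomposition*, each piece consists of unary tables and tables on a forest of $G$, and the tables add up to $\theta$. The *strength* of an edge is

$$\kappa_e=\max_{u,u',a,a'}\big[\theta_e(u,a)-\theta_e(u,a')-\theta_e(u',a)+\theta_e(u',a')\big].$$

Let $\mu$ range over locally consistent node and edge marginals, and let $\rho$ range over the convex hull of the forests of $G$. With $H$ for entropy and $I$ for mutual information, the fully optimized TRW bound $B^*$ of [2] is defined by

$$\Phi(\mu,\rho)=\theta\cdot\mu+\sum_tH(\mu_t)-\sum_e\rho_eI(\mu_e),\qquad B(\rho)=\max_\mu\Phi(\mu,\rho),\qquad B^*=\min_\rho B(\rho).$$

For a forest $T$, let $q_T$ be the distribution that is Markov on $T$ and agrees with $\mu$ on the nodes and on the edges of $T$. Its entropy is $H_T(\mu)=\sum_tH(\mu_t)-\sum_{e\in T}I(\mu_e)$. This is concave in $\mu$, and is the largest entropy compatible with those marginals [2].

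## 3 Sequential matching

Let $g=(g_t(a))$ be independent standard Gumbel variables, shifted to have mean zero. For any function $\psi$ on $\mathcal X_t$,

$$\mathbb E\max_a[\psi(a)+wg_t(a)]=w\log\sum_ae^{\psi(a)/w}=\max_q\,[\langle q,\psi\rangle+wH(q)].\tag{3}$$

For $w=1$ the maximizing label $\xi$ has law $p\propto e^\psi$, and hence $\mathbb Eg_t(\xi)=H(p)$.

A *rule* is a random configuration $X$ in which each $X_t$ is a function of $g_{\le t}$ and of a seed independent of $g$. A *sequential matching* is a tuple of rules $X^1,\dots,X^n$ such that

$$y_t(a)=\Pr(X_t^i=a\mid g)$$

is the same for all $i$. Its value is

$$\mathrm{val}=\sum_t\mathbb E\langle g_t,y_t\rangle+\sum_i\mathbb Ef_i(X^i),$$

and the *sequential matching bound* $S$ is the supremum of the values. Because the rules share their marginals, moving unary terms between pieces changes no value.

### 3.1 Basic properties

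Given weights as in (2), let $\varphi_t^i=F_t^i-F_{t-1}^i$ and define the nonnegative *slack*

$$r_t^i=\max_a\big[\varphi_t^i(X_{<t}^i,a)+w_t^ig_t(a)\big]-\big[\varphi_t^i(X_{\le t}^i)+w_t^ig_t(X_t^i)\big].$$

**Lemma 1.** *Every sequential matching satisfies $B-\mathrm{val}=\sum_{i,t}\mathbb Er_t^i$. Moreover, $\log Z\le S\le B$.*

*Proof.* Since $X_{<t}^i$ is independent of $g_t$, the maximum in $r_t^i$ has mean zero by (2) and (3). The identity follows from $\sum_t\varphi_t^i=f_i-F_0^i$ and $\sum_iw_t^i\,\mathbb Eg_t(X_t^i)=\mathbb E\langle g_t,y_t\rangle$. It implies $S\le B$.

Applied to the single piece $E$, the identity shows that every rule satisfies

$$\mathbb E\Big[E(X)+\sum_tg_t(X_t)\Big]\le\log Z,\tag{4}$$

with equality for the rule that has no slack. This is the identity of [7]. Using that rule for every piece gives $S\ge\log Z$. $\square$

Large noise forces the rules to agree exactly. Choose $\Lambda>0$ so that, for each $t$, the largest changes in $f_1,\dots,f_n$ caused by changing $x_t$ alone sum to at most $\Lambda$. Let $A_t(a)$ be the event that $g_t(a)\ge g_t(a')+\Lambda$ for all $a'\ne a$. Then

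$$\Pr A_t(a)=\frac1{1+(|\mathcal X_t|-1)e^\Lambda}\ge\omega:=\frac{e^{-\Lambda}}d.$$

For a partial configuration $b$, write $A_b=\bigcap_sA_s(b_s)$. A matching is *frozen* if $X_t^i=a$ on $A_t(a)$ for all $i,t,a$.

**Lemma 2.** *Every sequential matching can be made frozen without lowering its value.*

*Proof.* For one $t$ at a time, overwrite every $X_t^i$ by $a$ on $A_t(a)$, keeping the other coordinates. The result is a sequential matching. Given $g\in A_t(a)$, each rule changes with probability $1-y_t(a)$. The pieces together lose at most $\Lambda(1-y_t(a))$, and the noise term gains at least this much. $\square$

### 3.2 Relationship with Hölder bounds

Let $P_t$ be the set of variables before $t$ that share a scope with $t$, and let $m=\max_t|P_t|$.

**Theorem 1.** *For every model, decomposition and Hölder bound $B$,*

$$S-\log Z\le(1-\omega^m)(B-\log Z).$$

*Proof.* Each $\varphi_t^i$ depends only on $x_{P_t}$ and $x_t$; it is constant if $t\notin V_i$. For an assignment $b$ of $P_t$, put

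$$D_t(b)=-\log\sum_a\exp\sum_i\varphi_t^i(b,a).$$

We have $E=B+\sum_{i,t}\varphi_t^i$. Summing out $x_N,\dots,x_1$ in turn gives $\log Z\ge B-\sum_t\max_bD_t(b)$.

Take a frozen matching. Given $g\in A_b$, all rules have assigned $b$ to $P_t$, and all draw $x_t$ from $y_t$. Hence

$$\sum_i\mathbb E[r_t^i\mid g]\ge\sum_i\max_a\big[\varphi_t^i(b,a)+w_t^ig_t(a)\big]-\max_a\Big[\sum_i\varphi_t^i(b,a)+g_t(a)\Big].$$

The right side is nonnegative, is independent of $A_b$, and has mean $D_t(b)$. Thus $\sum_i\mathbb Er_t^i\ge\omega^m\max_bD_t(b)$. Lemmas 1 and 2 give $B-S\ge\omega^m(B-\log Z)$. $\square$

The fraction removed is constant whenever $m$ and $\Lambda$ are bounded, whatever weights and unary cost shifts are used in $B$. For spanning trees, however, $m=N-1$, and a different argument is needed.

## 4 Bounds on the partition function using tree decompositions

Write $\rho=\sum_i\gamma_i1_{T_i}$ as a convex combination of forests with $\gamma_i>0$. Give $T_i$ the share $\nu_e^i=\gamma_i/\rho_e$ of each of its edges. For each edge with $\rho_e=0$, add a one-edge forest with weight $\gamma_i=0$ and share $\nu_e^i=1$. All other shares are zero. We use the pieces

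$$f_i=\gamma_i\sum_t\theta_t+\sum_e\nu_e^i\theta_e.\tag{5}$$

For a bounded model we may take $\Lambda=(\Delta+1)L$. Define

$$\tau_e=\min\{1,\kappa_e/\rho_e\},\qquad Q_e=(1-\rho_e)\kappa_e\tau_e,\qquad Q=\sum_eQ_e,\qquad c=\frac{\omega^{\Delta+1}}{64\Delta(\Delta+1)},$$

with $\tau_e=1$ when $\rho_e=0$. We call $(\mu,\rho)$ an *$\eta$-saddle point* if $B(\rho)-\min_{\rho'}\Phi(\mu,\rho')\le\eta$.

---

**Algorithm 1** Certified upper bound with tolerance $\epsilon$.

1. Choose $\eta>0$ with $3\eta+3|\mathcal E|\sqrt{L\eta}=\epsilon$.
2. Compute an $\eta$-saddle point $(\mu,\rho)$.
3. Return $U=\Phi(\mu,\rho)+\eta-cQ$.

---

Step 2 is the usual TRW optimization. The function $\Phi$ is concave in $\mu$ and linear in $\rho$, and both polytopes admit efficient separation. Standard convex optimization therefore performs this step, and writes $\rho$ as a combination of forests, in time polynomial in $N$ and $1/\eta$ [11]. Step 3 takes linear time.

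**Theorem 2.** *On every bounded pairwise model, Algorithm 1 runs in time polynomial in $N$ and $1/\epsilon$ and returns $U\ge\log Z$ with the following properties.*

*(a) $U-\log Z\le(1-c)(B^*-\log Z)+\epsilon$. For a suitable tree decomposition and variable order, $S$ satisfies this inequality with $\epsilon=0$.*

*(b) For the matching bound $M$ of every tree decomposition,*
$$U-\log Z\le(1-c)(\log M-\log Z)+\epsilon+o(N).$$

*(c) If at least $(1+\delta)N$ edges have strength at least $\kappa\in(0,1]$, then for every such $M$,*
$$U\le\log M-c\,\delta\kappa^2N+\epsilon+o(N).$$

*The $o(N)$ terms depend only on $N,d,\Delta,L$.*

The proof uses three propositions. The first two show that $Q$ determines the error of TRW up to a constant factor. The third transfers the comparison to $M$.

### 4.1 Upper bound

**Proposition 1.** *For every bounded model and every $\rho$, there is a variable order for which the decomposition (5) satisfies $S\le B(\rho)-cQ$.*

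*Proof.* We have $\sum_t\max_{e\ni t}Q_e\ge2Q/\Delta$. A proper coloring with $\Delta+1$ colors therefore has a class $C$ with

$$\sum_{t\in C}\max_{e\ni t}Q_e\ge\frac{2Q}{\Delta(\Delta+1)}.\tag{6}$$

Place $C$ last in the order.

*Improving the matching.* Start from a frozen matching. Let $t\in C$, and let $b$ assign the neighbors of $t$. The true conditional law $p_b(a)\propto\exp[\theta_t(a)+\sum_s\theta_{st}(b_s,a)]$ has all entries at least $\omega$. On $A_b$, overwrite every $X_t^i$ by

$$\xi_b=\arg\max_a[\log p_b(a)+g_t(a)].$$

Given $g\in A_b$, the terms of the value that involve $t$ sum to $\langle y_t,\log p_b+g_t\rangle$ plus a constant, so the value does not fall. Do this for all $t\in C$ and all $b$. The variables outside $C$ remain frozen.

*Bounding the slack.* Add to the pieces any sums of unary terms $\lambda_i$ with $\sum_i\lambda_i=0$. Let $B_\lambda$ be the resulting Hölder bound with $w_t^i=\gamma_i$. Fix $t\in C$ and a piece $i$.

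No later variable is adjacent to $t$. So on $A_b$, up to a term not depending on $a$, the function $\varphi_t^i(X_{<t}^i,a)$ equals

$$\psi_b(a)=h(a)+\sum_s\nu_{st}^i\theta_{st}(b_s,a),$$

where $h$ is the unary term of the piece at $t$. Put $\chi_b=\psi_b-\gamma_i\log p_b$. By (3),

$$\mathbb E[r_t^i\mid A_b]=\max_q\big[\langle q-p_b,\psi_b\rangle+\gamma_i(H(q)-H(p_b))\big]=\max_q\big[\langle q-p_b,\chi_b\rangle-\gamma_i\mathrm{KL}(q\|p_b)\big].$$

Fix $e=\{s,t\}$ with $\kappa_e>0$, and labels $u,u',a,a'$ attaining $\kappa_e$. Changing $b_s$ from $u'$ to $u$ changes $\chi_b(a)-\chi_b(a')$ by $(\nu_e^i-\gamma_i)\kappa_e$. Hence some $b$ has $|\chi_b(a)-\chi_b(a')|\ge|\nu_e^i-\gamma_i|\kappa_e/2$.

Obtain $q$ from $p_b$ by moving mass $\alpha=\omega\tau_e/16$ between $a$ and $a'$ in the favorable direction. Bounding KL by the chi-square divergence gives $\mathrm{KL}(q\|p_b)\le2\alpha^2/\omega=\alpha\tau_e/8$. Since $\Pr A_b\ge\omega^\Delta$ and $r_t^i\ge0$,

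$$\mathbb Er_t^i\ge\omega^\Delta\alpha\Big(\frac{|\nu_e^i-\gamma_i|\kappa_e}2-\frac{\gamma_i\tau_e}8\Big).$$

If $\rho_e\le1/2$, sum over the pieces containing $e$. Their shares sum to $1$, their weights sum to $\rho_e$, and $\rho_e\tau_e\le\kappa_e$. The total is at least $\omega^\Delta\alpha\kappa_e/8$.

If $\rho_e>1/2$, sum over the other pieces. Their weights sum to $1-\rho_e$, and $\tau_e\le2\kappa_e$. The total is at least $\omega^\Delta\alpha(1-\rho_e)\kappa_e/4$.

In both cases $\sum_i\mathbb Er_t^i\ge\omega^{\Delta+1}Q_e/128$. Lemma 1 and (6) now give $S\le B_\lambda-cQ$.

*Optimizing the shifts.* We have $B_\lambda=\sum_i\max_{q_i}[\langle q_i,f_i+\lambda_i\rangle+\gamma_iH(q_i)]$. By the minimax theorem, $\inf_\lambda B_\lambda$ is the maximum of $\sum_i[\langle q_i,f_i\rangle+\gamma_iH(q_i)]$ over distributions $q_i$ with common node marginals $\mu_t$.

Set $\mu_e=\sum_i\nu_e^iq_{i,e}$. The energy terms sum to $\theta\cdot\mu$. Also $H(q_i)\le\sum_tH(\mu_t)-\sum_{e\in T_i}I(q_{i,e})$, and $I$ is convex when its marginals are fixed. The objective is thus at most $\Phi(\mu,\rho)\le B(\rho)$. $\square$

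### 4.2 Lower bound

At the TRW optimum, the forests in use have maximum total mutual information [2]. This limits the correlation they can induce across an omitted edge.

**Proposition 2.** *At an $\eta$-saddle point of a bounded model, $\log Z\ge\Phi(\mu,\rho)-Q-3|\mathcal E|\sqrt{L\eta}$.*

*Proof.* If $\pi,\pi'$ are laws on an edge with the same marginals, then

$$|\theta_e\cdot(\pi-\pi')|\le\kappa_e\mathrm{TV}(\pi,\pi').\tag{7}$$

Indeed, $\pi-\pi'$ has zero row and column sums, and after subtracting one row of $\theta_e$ from all rows, each row has range at most $\kappa_e$.

Let $q_i=q_{T_i}$. Average the Gibbs inequalities $\log Z\ge\langle q_i,E\rangle+H(q_i)$ with weights $\gamma_i$ and apply (7):

$$\log Z\ge\Phi(\mu,\rho)-\sum_i\gamma_i\sum_{e\notin T_i}\kappa_e\mathrm{TV}(\mu_e,q_{i,e}).$$

It suffices to bound each inner term by $\kappa_e\tau_e+3\sqrt{L\eta}$. This is immediate if $\rho_e\le\kappa_e$. Suppose $\rho_e>\kappa_e$, and put $z=\sqrt{I(\mu_e)/2}$ and $\zeta=\sqrt{\eta/(2\rho_e)}$.

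Replacing $\mu_e$ by the product of its marginals raises $\Phi$ by at most $\eta$. By (7) and Pinsker's inequality, $2\rho_ez^2\le\kappa_ez+\eta$. Hence $z\le\kappa_e/(2\rho_e)+\zeta$.

Weight the edges by mutual information. The forests $T_j$ fall short of the maximum forest weight by at most $\eta$ on average. So some $T_j$ containing $e=\{s,t\}$ falls short by at most $\eta/\rho_e$.

If $T_i$ connects $s$ to $t$, that path has an edge $e'$ leaving the component of $s$ in $T_j-e$. Then $T_j-e+e'$ is a forest, so $I(\mu_{e'})\le I(\mu_e)+\eta/\rho_e$. Data processing along the path gives

$$I(q_{i,e})\le I(\mu_e)+\eta/\rho_e.$$

This also holds if $T_i$ does not connect $s$ to $t$, since the left side is then zero.

Applying Pinsker's inequality to both $\mu_e$ and $q_{i,e}$ yields $\mathrm{TV}(\mu_e,q_{i,e})\le2z+\zeta\le\tau_e+3\zeta$. Finally, $\kappa_e\zeta\le\sqrt{\kappa_e\eta/2}\le\sqrt{L\eta}$. $\square$

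### 4.3 Comparison with maximum matching

**Proposition 3.** *Uniformly over bounded models and all their tree decompositions, $\log M\ge B^*-o(N)$. No limit is placed on the number of pieces or the magnitude of their tables.*

*Proof.* By the minimax theorem there is $\mu^*$ with $\theta\cdot\mu^*+H_T(\mu^*)\ge B^*$ for all forests $T$. Fix $0<\eta\le1/2$, and let $\mu$ be the mixture of $\mu^*$ with weight $1-\eta$ and the uniform marginals with weight $\eta$. By concavity, no $H_T$ decreases. With $h=\min_TH_T(\mu)$,

$$\theta\cdot\mu+h\ge B^*-\eta L(N+|\mathcal E|).\tag{8}$$

All entries of $\mu$ are at least $\zeta=\eta/d^2$. Root a forest $T$ and write $-\log q_T=\sum_t\iota_t$, where $\iota_t\in[0,\log(1/\zeta)]$ is the negative log-probability of $x_t$ given its parent, if any. Along any path the variables form a Markov chain, and each step contracts total variation by a factor $1-\zeta$. Terms at distance at least $\ell+2$ therefore have covariance at most $\log^2(1/\zeta)(1-\zeta)^\ell$. It follows that

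$$\mathrm{Var}_{q_T}(\log q_T)\le\log^2(1/\zeta)\big[N(\Delta+1)^{\ell+1}+N^2(1-\zeta)^\ell\big].$$

Choose $\ell$ and then $N$ large enough that this is at most $\eta^3N^2$. By Chebyshev's inequality, the set where $q_T\le e^{-h+\eta N}$ has probability at least $1-\eta$. Let $q_T'$ be $q_T$ conditioned on that set. Then $q_T=(1-\eta)q_T'+\eta q_T''$ for some distribution $q_T''$, and

$$q_T'\le1/k,\qquad k=\max\{1,\lfloor(1-\eta)e^{h-\eta N}\rfloor\}\ge e^{h-\eta N}/4.$$

Let $a_i(k)$ be the average of the $k$ largest values of $f_i$. Jensen's inequality gives $\log M\ge\log k+\sum_ia_i(k)$, and also $\log M\ge\sum_ia_i(1)$. If $T_i$ is the forest of $f_i$, then $\langle q_{T_i},f_i\rangle\le(1-\eta)a_i(k)+\eta a_i(1)$. The left sides sum to $\theta\cdot\mu$. Therefore

$$\log M\ge\theta\cdot\mu+(1-\eta)\log k\ge\theta\cdot\mu+h-\eta N(1+\log d)-\log4.$$

Combine this with (8) and recall that $\eta$ was arbitrary. $\square$

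*Proof of Theorem 2.* Put $B'=\Phi(\mu,\rho)+\eta$, so that $B(\rho)\le B'\le B^*+2\eta$. Lemma 1 and Proposition 1 give $\log Z\le S\le B'-cQ=U$. Proposition 2 gives $Q\ge B'-\log Z-\eta-3|\mathcal E|\sqrt{L\eta}$. Substituting proves (a), and an exact saddle point gives the claim about $S$.

Part (b) follows from (a) and Proposition 3. For (c), each of the specified edges has $Q_e\ge(1-\rho_e)\kappa^2$, while $\sum_e\rho_e<N$. Thus $Q\ge\delta\kappa^2N$ and $U\le B^*+\epsilon-c\delta\kappa^2N$. Apply Proposition 3 again. $\square$

A constant-factor reduction is the most one can expect in general. For antiferromagnetic Ising models on regular graphs in the non-uniqueness regime, approximating $\log Z$ within some constant multiple of $N$ is hard unless NP = RP [12]. Since $B^*-\log Z=O(N)$, the factor $1-c$ cannot be made arbitrarily small in polynomial time under that assumption.

Because of the $o(N)$ term, we do not claim $U\le\log M$ on every instance. One can always report the smaller of the two.

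## 5 Complexity and approximation

Algorithm 1 certifies only part of the gain of $S$. We now show that $S$ itself can be approximated from above. We use stochastic gradient steps evaluated on demand, a technique for multistage programs found in Zhang and Jaillet [9]. The exponent of the running time is large, and we make no claim of practicality.

**Theorem 3.** *Fix $d,k,\epsilon$. Suppose $1\le|V_i|\le k$ and $0\le f_i\le u_i$ with $u_i>0$, and let $W=\sum_iu_i$. A number in $[S,S+\epsilon(N+W)]$ can be computed deterministically in time polynomial in $N+n$. For the decomposition (5) of a bounded model, the same holds with error $\epsilon N$.*

*Proof.* Constants in $O(\cdot)$ depend only on $d$ and $k$.

*A concave program.* Clip $g_t$ and round it toward zero to a finitely valued $\hat g_t$ with $\mathbb E\|g_t-\hat g_t\|_\infty\le\epsilon/4$. The unknown $v$ consists of *blocks*: a law $y_t$ on $\mathcal X_t$ for each $t$, and a law $z_{i,t}$ on the variables $V_i\cap\{1,\dots,t\}$ for each $t\in V_i$. We call $v$ *adapted* if blocks with index $t$ are functions of $\hat g_{\le t}$.

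Let $\delta_{i,t}$ be the sum of two TV distances: from the $x_t$-marginal of $z_{i,t}$ to $y_t$, and from its marginal on the earlier variables to the preceding block of piece $i$, if there is one. Put

$$R(v,\hat g)=\sum_t\langle\hat g_t,y_t\rangle+\sum_iR_i(v),\qquad R_i=\langle f_i,z_{i,\max V_i}\rangle-u_i\sum_{t\in V_i}\delta_{i,t}.$$

Each $R_i$ is concave and involves at most $2k$ blocks. Let $P$ be the maximum of $\mathbb ER$ over adapted $v$.

The conditional laws of a sequential matching given $\hat g$ are adapted and have no penalties. Hence $P\ge S-\epsilon N/4$.

Conversely, given an adapted $v$, repair the blocks of each piece in increasing order of $t$. Pass the earlier variables and $x_t$ through maximal couplings, so that their laws become the preceding repaired block and $y_t$. By induction, the last block moves by at most $\sum_t\delta_{i,t}$ in TV. Sample successively from the repaired conditionals, and from $y_t$ outside $V_i$. This is a sequential matching with $\mathbb Ef_i(X^i)\ge\mathbb ER_i$. Thus $|P-S|\le\epsilon N/4$.

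*Gradient steps.* Let $W_t=\sum_{i:t\in V_i}u_i$. Give block $j$ the scale $s_j=u_i$ if it is $z_{i,t}$, and $s_j=1+W_t$ if it is $y_t$. Then $\sum_js_j\le N+2kW$. Fix supergradients $\partial R_i$ by the convention $\mathrm{sign}(0)=0$, and let $v^1$ be uniform.

In round $l=1,\dots,K$, draw an independent copy $\xi^l$ of $\hat g$. Independently, for each $t$, draw a piece $i(l,t)$ containing $t$ with probabilities $u_i/W_t$. For a block $j$ with index $t$, evaluate at $v^l(\hat g_{\le t},\xi_{>t}^l)$ the vector

$$D_j^l=\begin{cases}\partial_jR_i&\text{if the block is }z_{i,t},\\ \hat g_t+(W_t/u_i)\,\partial_jR_i,\quad i=i(l,t),&\text{if the block is }y_t.\end{cases}$$

The last term is omitted if $W_t=0$. Let $v_j^{l+1}(\hat g)$ be the Euclidean projection of $v_j^l(\hat g)+D_j^l/(s_j\sqrt K)$ onto the simplex. For every outcome of the draws, all iterates are adapted.

We have $\mathbb E\|D_j^l\|^2=O(s_j^2)$. Telescoping the squared distances to an optimum $v^*$ gives

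$$\sum_l\mathbb E\langle D_j^l,v_j^*-v_j^l\rangle\le s_j\sqrt K+\sum_l\frac{\mathbb E\|D_j^l\|^2}{2s_j\sqrt K}=O(s_j\sqrt K).$$

Given $\hat g_{\le t}$ and the earlier rounds, $v_j^*-v_j^l$ is fixed, and $D_j^l$ has the same conditional mean as $\partial_jR(v^l(\hat g),\hat g)$. Summing over $j$ and using concavity,

$$P-O\Big(\frac{N+W}{\sqrt K}\Big)\le\frac1K\sum_l\mathbb ER(v^l(\hat g),\hat g)\le P.\tag{9}$$

Take $K=O(\epsilon^{-2})$ so that the loss is at most $\epsilon(N+W)/2$. Adding $\epsilon N/4+\epsilon(N+W)/2$ to the middle expression gives a number in the required interval.

*Exact evaluation.* Computing one block of $v^{l+1}$ at one noise vector uses at most $2k+1$ block evaluations of $v^l$, one site's noise, and one sampled piece. Each of the $K(N+n)$ terms in (9) is therefore computed by a decision tree that reads a number of independent random variables bounded in terms of $k$ and $K$. Each variable has at most $n$ values or a constant number of values. Enumerating the branches gives the expectation in polynomial time.

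*Forest pieces.* Root each forest in (5), and delete the edges at one residue of depth modulo $\ell$, choosing the residue of least total share. This lowers $S$ by an amount in $[0,L|\mathcal E|/\ell]$. The remaining components have at most $(\Delta+1)^\ell$ vertices.

Making each component a separate piece leaves $S$ unchanged. One rule can serve all components of a forest, and conversely separate rules can be combined, each supplying the coordinates of its component. Apply the first claim with a smaller tolerance and a large constant $\ell$, and add back $L|\mathcal E|/\ell$. $\square$

## 6 Evaluation on Ising models

We evaluate $S$ analytically on the class used in the experiments of [1], namely Ising models without external field. No bound on degrees or couplings is needed for the next theorem.

If the variables are binary and all pieces are supermodular, then $S=\log Z$. This is the variational principle of Liu and Yin [8]. Rounding all $y_t$ at a common uniform threshold maximizes every $\mathbb Ef_i$ for the given marginals [13]. It also produces a single rule, to which (4) applies.

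For mixed signs we use the attractive 2-cover of Ruozzi and Jebara [10]. It has variables $u_t,v_t\in\{0,1\}$, both carrying the table $\theta_t$. A supermodular table $\theta_{st}$ is placed on $(u_s,u_t)$ and $(v_s,v_t)$. Any other table is placed on $(u_s,v_t)$ and $(v_s,u_t)$. The resulting energy $\tilde E$ is supermodular in $(u,1-v)$. Let $\tilde Z$ be its partition function.

**Theorem 4.** *For every binary pairwise model, every decomposition (5) and every order, $S\le\frac12\log\tilde Z$. If $E=\sum_{\{s,t\}\in\mathcal E}J_{st}\sigma_s\sigma_t$ with $\sigma_t=2x_t-1$, then*

$$S\le\log Z_{|J|}\le\log M$$

*for the matching bound $M$ of every tree decomposition. Here $Z_{|J|}$ is the partition function with couplings $|J_{st}|$.*

*Proof.* Given a sequential matching and an independent uniform $\Theta\in[0,1]$, set $u_t=1\{\Theta\le y_t(1)\}$ and $v_t=1\{1-\Theta\le y_t(1)\}$. Given $g$, each edge of the cover receives the coupling of $y_s,y_t$ that maximizes its table. Hence

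$$2\,\mathrm{val}\le\mathbb E\Big[\tilde E(u,v)+\sum_t\big(g_t(u_t)+g_t(v_t)\big)\Big].\tag{10}$$

Fix the pairs before $t$. Let $z_{ab}$ be the sum of $e^{\tilde E}$ over completions with $(u_t,v_t)=(a,b)$. Marginals of log-supermodular functions are log-supermodular [14], so $z_{00}z_{11}\le z_{01}z_{10}$.

Put $z=\max\{z_{01},z_{10}\}$ and $\ell=g_t(1)-g_t(0)$. By (3), $\mathbb E(\pm\ell+s)_+=\log(1+e^s)$. Therefore

$$\begin{aligned}\mathbb E\max_{a,b}\big[\log z_{ab}+g_t(a)+g_t(b)\big]&\le\log z+\mathbb E\Big(\ell+\log\frac{z_{11}}z\Big)_++\mathbb E\Big(-\ell+\log\frac{z_{00}}z\Big)_+\\&=\log\Big(z+z_{11}+z_{00}+\frac{z_{00}z_{11}}z\Big)\le\log\sum_{a,b}z_{ab}.\end{aligned}$$

The earlier pairs are independent of $g_t$. Applying this for $t=N,\dots,1$ bounds (10) by $\log\tilde Z$.

Without fields, complementing $v$ turns the cover into a 2-cover of the model with couplings $|J|$. Ruozzi [15] proved that a 2-cover of a binary model with log-supermodular factors has partition function at most the square of the original. Thus $\tilde Z\le Z_{|J|}^2$.

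Finally, $M$ is convex in the pieces, being a maximum over permutations of convex functions. It is also invariant under flipping all spins. Averaging each piece with its flip therefore does not increase $M$, and leaves a constant plus a zero-field model on a forest. The density of states of such a piece does not depend on the signs of its couplings. Reverse, in all pieces, the couplings on edges with $J_e<0$. This gives a decomposition of the model $|J|$ with the same densities, and (1) yields $Z_{|J|}\le M$. $\square$

For the $2\times2$ example of [1], convexity gives $281.50$ and maximum matching gives $248.01$. Its pieces are supermodular, so $e^S=Z\approx199.86$.

For a frustrated example, take a square torus of even side, with $|J_e|=\beta=\frac12\log(1+\sqrt2)$ and *arbitrary signs*. We have three estimates, each up to $o(N)$.

- Uniform node marginals and edge correlations $\mathrm{sign}(J_e)\tanh2\beta$ give $B^*\ge N\log(2\cosh2\beta)$. By Proposition 3, every matching bound has $\log M\ge1.0397N$.
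- Theorem 4 and Onsager's critical free energy [16] give $S\le0.9297N$.
- Summing out one sublattice and applying Jensen's inequality to the other gives $\log Z\ge N(\log2+\frac1{16}\log\cosh4\beta+\frac14\log\cosh2\beta)\ge0.8484N$.

Sequential matching thus improves every matching bound by a factor of at least $e^{0.11N-o(N)}$. For large $N$ it removes at least 57% of the error, whatever the signs.

## 7 Conclusions

We introduced sequential matching, a decomposition bound in which the pieces must agree on their responses to common noise. It improves every inexact Hölder bound on the same pieces. On bounded pairwise models it removes a constant fraction of the error of optimized TRW, with a polynomial-time certificate. When such a model has $(1+\delta)N$ interactions bounded away from zero, it is exponentially tighter than every tree-based matching bound. The best attainable fraction, and a practical method for computing the full bound $S$, remain open.

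## References

[1] S. Ermon, C. Gomes, A. Sabharwal, and B. Selman. Density propagation and improved bounds on the partition function. *NIPS*, 2012.

[2] M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 51(7), 2005.

[3] Q. Liu and A. Ihler. Bounding the partition function using Hölder's inequality. *ICML*, 2011.

[4] W. Ping, Q. Liu, and A. Ihler. Decomposition bounds for marginal MAP. *NIPS*, 2015.

[5] R. Cosson and D. Shah. Quantifying variational approximation for the log-partition function. *COLT*, 2021.

[6] E. Beyler and F. Bach. Variational inference on the Boolean hypercube with the quantum entropy. arXiv:2411.03759, 2024.

[7] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.

[8] J. Liu and Y. Yin. Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

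[9] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.

[10] N. Ruozzi and T. Jebara. Making pairwise binary graphical models attractive. *NIPS*, 2014.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Annals of Probability*, 42(6), 2014.

[13] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[14] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 10(4), 1980.

[15] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. *NIPS*, 2012.

[16] L. Onsager. Crystal statistics I. *Physical Review*, 65, 1944.
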